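\documentclass[11pt,letterpaper]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\setenumerate[1]{label=(\alph*),leftmargin=*,itemsep=0pt}

\begin{document}

\title{A Short Impossibility Proof for Auctions with\\ Heterogeneous Items and Budget Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"utting, Henzinger, and Starnberger proved that no mechanism for {\em divisible} items, additive multi-dimensional valuations, and public budgets is individually rational, Pareto optimal, and incentive compatible. They deduced the same for {\em randomized} mechanisms and divisible or indivisible items, when the three properties are required in expectation. We give a short, self-contained proof of both statements. It consists of three trades and four misreports, and it needs neither weak monotonicity nor a formula for any fractional allocation. The original argument uses two unequal budgets. Ours applies to every fixed vector of budgets with at least two positive entries, provided that there are at least two items. The condition on the budgets cannot be weakened.
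\end{abstract}

\section{Introduction}

An auction designer would like bidders to take part willingly, to bid truthfully, and to be left with no profitable trades afterwards. The Vickrey-Clarke-Groves (VCG) mechanism delivers all of this as long as bidders can pay whatever the items are worth to them. A bidder with a budget, however, may be unable to pay his VCG price.

For identical items and public budgets, Dobzinski et al.~\cite{DLN} overcame this difficulty with a variant of Ausubel's clinching auction \cite{Ausubel}. Bhattacharya et al.~\cite{BCMX} used randomization to handle private budgets as well.

D\"utting, Henzinger, and Starnberger \cite{DHS} showed that these successes do not carry over to bidders who have a separate private value for each item, even if budgets are public and lotteries are allowed. Their proof determines the outcome in three regions of the type space and then finds a violation of weak monotonicity. We show that most of this analysis can be avoided. {\em In a suitable range of valuations the mechanism is forced to give both of two items to the higher bidder, and his budget is too small to keep a lower bidder from imitating him.}

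\paragraph{Model.}
Agents have private, additive, non-negative valuations and public budgets. We ask for (a) {\em individual rationality (IR)}: no agent has negative utility and the auctioneer runs no deficit; (b) {\em Pareto optimality (PO)}, with the auctioneer counted as a participant; and (c) {\em incentive compatibility (IC)} in dominant strategies. As in \cite{DHS}, individual payments may be negative. A randomized mechanism has one of these properties {\em ex interim} if it has it in expectation.

\paragraph{Results.}
Fix at least two items, and fix any public budgets of which at least two are positive.

(a) For {\bf divisible} items no deterministic mechanism is IR, PO, and IC (Theorem~\ref{thm:det}).

(b) For {\bf divisible or indivisible} items no randomized mechanism is IR, PO, and IC ex interim (Theorem~\ref{thm:rand}).

These statements contain the main impossibility result of \cite{DHS}, namely Theorems~1 and~2 of that paper. If at most one budget is positive, then a serial dictatorship has all three properties (Proposition~\ref{prop:dictator}). We do not revisit the results of \cite{DHS} on single-dimensional valuations.

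\paragraph{Related Work.}
The closest work is \cite{DHS}, and we know of no proof of its result by other authors. Our comparisons and statement numbers refer to its arXiv version. The result also appears in the journal version \cite{DHSj}, whose proof we have not consulted.

Earlier, Fiat et al.~\cite{FLSS} ruled out deterministic mechanisms for indivisible items when the set of items an agent wants is private. Their result does not cover fractional allocations or lotteries. For identical items and non-additive valuations, impossibility results were obtained by Lavi and May \cite{LM}, Colini-Baldeschi et al.~\cite{CHLS}, and Goel et al.~\cite{GMP}. Later work treats other preference domains: Le \cite{Le} considers single- and multi-minded bidders with budgets, and Baisa \cite{Baisa} considers multi-unit auctions with wealth effects. Our proof invokes none of these results.

\paragraph{Overview.}
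Table~\ref{tab:compare} compares the two proofs for divisible items. In both, only two agents and two items play a role.

\begin{table}[ht]
\centering\small
\caption{The Proof in \cite{DHS} and the Proof in this Paper}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\hline
 & \cite{DHS} & this paper\\
\hline
budgets covered & $0<b_1<b_2$ & $b_1,b_2>0$\\
auxiliary statements & one proposition, five lemmas & one proposition, two lemmas\\
fractional allocation & computed exactly & never computed\\
use of IC & misreports and weak monotonicity & four misreports\\
\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
Let $b$ be the smaller of the two budgets.

(a) If each agent's {\em total} value is below $b$, then no budget binds and the mechanism must allocate as VCG does; see, e.g., \cite{GMP}. Our new step, Lemma~\ref{lem:main}, reaches beyond this range. An agent who outbids his rival on both items must win both as soon as each {\em single} value is below $b$ and the two bids are not proportional. The VCG price can now be close to $2b$, and the theorem follows at once.

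(b) Several ingredients come from \cite{DHS}, and we reprove them in the form we need. These are the trades in Proposition~\ref{prop:trades}, the use of the zero valuation to exclude subsidies, the remark that an agent who spends more than one item is worth to him must hold some of the other, and the passage from lotteries to fractions. The idea of overstating one value while understating another is also theirs. They apply it as a small perturbation, combined with an exact allocation formula and weak monotonicity \cite{BCLMNS}. We give the lie to an agent who wants {\em only one} item. His truthful utility is zero, so it suffices that the lie wins him some positive fraction.

\section{Problem Statement}

There are $n$ agents and $m$ items. Agent $i$ has a public budget $b_i\in\mathbb{R}_{\ge0}$ and a private value $\theta_{i,j}\in\mathbb{R}_{\ge0}$ for each item $j$. An {\em outcome} $(a,\pi)$ consists of shares $a_{i,j}\ge0$ with $\sum_i a_{i,j}\le1$ for every $j$, and of payments $\pi_i\in\mathbb{R}$. If the items are indivisible, then the shares must be $0$ or $1$. Agent $i$ has utility $\sum_j\theta_{i,j}a_{i,j}-\pi_i$ if $\pi_i\le b_i$, and utility $-\infty$ otherwise. The auctioneer has utility $\sum_i\pi_i$.

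A deterministic mechanism maps each profile of reported values to an outcome. It is
\begin{enumerate}
\item {\em IR} if, with respect to the reported values, all agents and the auctioneer always have non-negative utility;
\item {\em PO} if, with respect to the reported values, its outcome is never {\em dominated}, that is, no other outcome is at least as good for all agents and the auctioneer and better for one of them;
\item {\em IC} if, whatever the others report, no agent can raise his utility by misreporting his values.
\end{enumerate}
A randomized mechanism maps each profile to a lottery over outcomes. The {\em ex interim} properties are obtained by replacing utilities with expected utilities and, in (b), outcomes with lotteries.

An IR mechanism never charges more than the public budget. Hence an agent's utility is value minus payment, whether or not he reports truthfully.

\section{Multi-Dimensional Valuations}

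We first record what PO says about a single outcome, and then bound the payments. From these facts we derive the impossibility for deterministic mechanisms, and finally for randomized ones.

Until the end of the proof of Theorem~\ref{thm:det}, assume that $n,m\ge2$, that $b:=\min\{b_1,b_2\}>0$, and that we are given a deterministic IR, PO, and IC mechanism for divisible items. We only consider profiles with $\theta_{i,j}=0$ whenever $i>2$ or $j>2$. Agent~1 reports $v=(v_1,v_2)$ for items 1 and~2, receives shares $x=(x_1,x_2)$ of them, and pays $p$. For agent~2 we write $w$, $y$, and $q$. By IR the remaining agents pay at most zero, and so
\begin{equation}\label{eq:ir}
p\le\min\{b_1,\;v_1x_1+v_2x_2\},\qquad
q\le\min\{b_2,\;w_1y_1+w_2y_2\},\qquad
p+q\ge0 .
\end{equation}
The setting is symmetric, so Proposition~\ref{prop:trades} and both lemmas also hold with the two agents, or the two items, exchanged.

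\paragraph{Consequences of PO.}
Agent~1 must not be able to gain by taking a share that nobody uses, by buying from agent~2, or by bartering with him. This gives the three conditions below. The trades are written out in Appendix~\ref{app:trades}.

\begin{proposition}\label{prop:trades}
At every profile $(v,w)$ and for $j\in\{1,2\}$:
\begin{enumerate}
\item If $v_j>0$, then $x_j+y_j=1$.
\item If $v_j>w_j$ and $p<b_1$, then $x_j=1$.
\item If $v_1w_2>v_2w_1$, then $x_2=0$ or $y_1=0$.
\end{enumerate}
\end{proposition}

\paragraph{Consequences of IC.}
An agent who can afford his rival's entire bid never pays more than that bid. Applied to a rival who bids zero, this also rules out subsidies.

\begin{lemma}\label{lem:pay}
At every profile $(v,w)$: (a) if $w_1+w_2<b$, then $p\le w_1+w_2$; and (b) $p\ge0$.
\end{lemma}

\begin{proof}
(a) Let agent~1 report $(w_1+\epsilon,w_2+\epsilon)$ instead of $v$, where $\epsilon>0$ and $w_1+w_2+2\epsilon<b$. By \eqref{eq:ir} he pays at most $w_1+w_2+2\epsilon$, so by Proposition~\ref{prop:trades}(b) he wins both items. The truth cannot win him more, so by IC it cannot cost him more. Now let $\epsilon\to0$.

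(b) Suppose that agent~1 has valuation $(0,0)$. If he reports it, then agent~2 pays at most zero by part~(a). So by \eqref{eq:ir} agent~1 pays at least zero, and his utility is at most zero. If he reports $v$, then his utility is $-p$. Hence $p\ge0$ by IC.
\end{proof}

\paragraph{Deterministic Mechanisms for Divisible Items.}
The next lemma is the heart of the proof. Note that it allows $w_1+w_2$ to exceed agent~1's budget. The reason it holds is that any leftover for agent~2 would consist of a single item, and a bidder who wants only that item would then gain by imitating agent~2.

\begin{lemma}\label{lem:main}
If $w_1<v_1<b$, $w_2<v_2<b$, and $v_1w_2\neq v_2w_1$, then $x=(1,1)$.
\end{lemma}

\begin{proof}
By symmetry between the items let $v_1w_2>v_2w_1$. Suppose that $x\ne(1,1)$. Proposition~\ref{prop:trades}(b) gives $p=b_1>v_1$, so $x_2>0$ by \eqref{eq:ir}. Proposition~\ref{prop:trades}(c) then gives $y_1=0$. As $x\neq(1,1)$, Proposition~\ref{prop:trades}(a) gives $y_2>0$. Moreover, $q\le w_2y_2$ by \eqref{eq:ir}.

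Keep $v$ fixed, and let agent~2 have the true valuation $(0,t)$ with $w_2<t<v_2$. If he reports $w$, then his utility is $ty_2-q\ge(t-w_2)y_2>0$. If he reports the truth, then agent~1 pays at most $t<b$ by Lemma~\ref{lem:pay}(a), and so wins both items by Proposition~\ref{prop:trades}(b). In that case agent~2's utility is at most zero by Lemma~\ref{lem:pay}(b). This contradicts IC.
\end{proof}

It remains to let the agent with the smaller budget face a bid that he cannot afford.

\begin{theorem}\label{thm:det}
Fix $m\ge2$ divisible items and public budgets of which at least two are positive. Then no deterministic mechanism for additive multi-dimensional valuations is IR, PO, and IC.
\end{theorem}

\begin{proof}
Suppose that there is one. Number the agents so that $0<b=b_1\le b_2$, and let agent~2 report $(0.7b,0.8b)$. Let agent~1 have the true valuation $(0.6b,0.6b)$.

If agent~1 reports the truth, then agent~2 wins both items by Lemma~\ref{lem:main}, so agent~1's utility is at most zero by Lemma~\ref{lem:pay}(b). If he reports $(0.9b,0.9b)$, then he wins both items by Lemma~\ref{lem:main} and pays at most $b$, so his utility is at least $1.2b-b>0$. This contradicts IC.
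\end{proof}

\paragraph{Randomized Mechanisms for Divisible and Indivisible Items.}
As in \cite{DHS}, we read the probability of winning an item as a share of that item.

\begin{theorem}\label{thm:rand}
Fix $m\ge2$ divisible or indivisible items and public budgets of which at least two are positive. Then no randomized mechanism for additive multi-dimensional valuations is IR ex interim, PO ex interim, and IC ex interim.
\end{theorem}

\begin{proof}
Suppose that there is one. By IR ex interim its payments respect the budgets almost surely, and their expectations are finite. Consider the deterministic mechanism for divisible items that returns the expected shares and the expected payments. By linearity it gives everybody the same utility as the randomized mechanism does in expectation, under all reports. So it is IR and IC.

It is also PO. If $(a',\pi')$ dominated one of its outcomes, then the lottery that gives item $j$ to agent $i$ with probability $a'_{i,j}$ and always charges $\pi'$ would dominate the corresponding lottery in expectation. This contradicts Theorem~\ref{thm:det}.
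\end{proof}

Neither theorem holds without the condition on the budgets, as we verify in Appendix~\ref{app:dictator}.

\begin{proposition}\label{prop:dictator}
If at most one public budget is positive, then there is a deterministic mechanism for additive multi-dimensional valuations that never splits an item and is IR, IC, and PO, even against fractional outcomes and lotteries.
\end{proposition}

\section{Conclusion and Future Work}

For two or more items, additive valuations, and fixed public budgets, IR, PO, and IC are compatible exactly when at most one budget is positive. This holds for deterministic mechanisms with divisible items, and for randomized mechanisms with the ex interim properties. The conflict already arises when every single value is below the smaller of two positive budgets.

Our proof uses arbitrarily small trades, which is why Theorem~\ref{thm:rand} assumes PO ex interim. It does not address randomized mechanisms for indivisible items that are only required to make each realized outcome PO. It would be interesting to know whether an equally short argument decides that case.

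\begin{thebibliography}{99}
\small

\bibitem{Ausubel}
L.~M. Ausubel.
An efficient ascending-bid auction for multiple objects.
{\em American Economic Review}, 94(5):1452--1475, 2004.

\bibitem{Baisa}
B.~Baisa.
Efficient multiunit auctions for normal goods.
{\em Theoretical Economics}, 15(1):361--413, 2020.

\bibitem{BCMX}
S.~Bhattacharya, V.~Conitzer, K.~Munagala, and L.~Xia.
Incentive compatible budget elicitation in multi-unit auctions.
In {\em Proc.\ SODA}, 2010.

\bibitem{BCLMNS}
S.~Bikhchandani, S.~Chatterji, R.~Lavi, A.~Mu'alem, N.~Nisan, and A.~Sen.
Weak monotonicity characterizes deterministic dominant-strategy implementation.
{\em Econometrica}, 74(4):1109--1132, 2006.

\bibitem{CHLS}
R.~Colini-Baldeschi, M.~Henzinger, S.~Leonardi, and M.~Starnberger.
On multiple round sponsored search auctions with budgets.
arXiv:1112.6361, 2011.

\bibitem{DLN}
S.~Dobzinski, R.~Lavi, and N.~Nisan.
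Multi-unit auctions with budget limits.
{\em Games and Economic Behavior}, 74:486--503, 2012.

\bibitem{DHS}
P.~D\"utting, M.~Henzinger, and M.~Starnberger.
Auctions with heterogeneous items and budget limits.
In {\em Proc.\ WINE}, LNCS 7695, pages 44--57, 2012. arXiv:1209.6448.

\bibitem{DHSj}
P.~D\"utting, M.~Henzinger, and M.~Starnberger.
Auctions for heterogeneous items and budget limits.
{\em ACM Transactions on Economics and Computation}, 4(1), Article~4, 2015.

\bibitem{FLSS}
A.~Fiat, S.~Leonardi, J.~Saia, and P.~Sankowski.
Single valued combinatorial auctions with budgets.
In {\em Proc.\ EC}, 2011. arXiv:1001.1686.

\bibitem{GMP}
G.~Goel, V.~Mirrokni, and R.~Paes Leme.
Polyhedral clinching auctions and the AdWords polytope.
In {\em Proc.\ STOC}, 2012. arXiv:1201.0404.

\bibitem{LM}
R.~Lavi and M.~May.
A note on the incompatibility of strategy-proofness and Pareto-optimality in quasi-linear settings with public budgets.
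{\em Economics Letters}, 115(1):100--103, 2012.

\bibitem{Le}
P.~Le.
Pareto optimal budgeted combinatorial auctions.
{\em Theoretical Economics}, 13(2):831--868, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:trades}}\label{app:trades}

If one of the claims fails, then the corresponding change below, with $\delta>0$ small enough, respects all budgets and leaves the total payment unchanged. It helps one agent and hurts nobody, which contradicts PO.
\begin{enumerate}
\item The share $1-x_j-y_j>0$ is unassigned or held by agents who value it at zero. Give it to agent~1 for free.
\item Here $x_j<1$, so $y_j>0$ by (a). Let agent~1 buy $\delta$ of item $j$ from agent~2 for $\delta w_j$, which he can afford because $p<b_1$. Agent~2 is indifferent, and agent~1 gains $\delta(v_j-w_j)>0$.
\item Here $x_2>0$ and $y_1>0$. Let agent~1 give $\delta v_1$ of item~2 to agent~2 in return for $\delta v_2$ of item~1. Agent~1 is indifferent, and agent~2 gains $\delta(v_1w_2-v_2w_1)>0$.\qed
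\end{enumerate}

\section{Proof of Proposition~\ref{prop:dictator}}\label{app:dictator}

Number the agents so that $b_i=0$ for all $i\ge2$. We use the standard serial dictatorship: nobody pays, and each item goes to the first agent who reports a positive value for it, if there is one. This is IR. It is IC because an agent can only win items that no earlier agent claims, and the truth wins him all such items that he values.

For PO, let $(a',\pi')$ be a fractional outcome that makes nobody worse off. Then $\pi'_i\le0$ for $i\ge2$ and $\sum_i\pi'_i\ge0$, so $\pi'_1\ge0$. Agent~1 already has everything he values for free, so $\pi'_1=0$, and hence all payments are zero. Suppose that agents $1,\dots,i-1$ keep all of their items in $a'$. Then the only items of value left to agent~$i$ are his own, so he must keep them all and gains nothing. By induction nobody gains. Finally, a dominating lottery would yield a dominating fractional outcome by taking expectations.\qed

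\end{document}
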